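# Proximal Mantel–Haenszel Inference for Matched Studies under Confounded Outcome-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under confounded outcome-dependent sampling, two proxies of a latent confounder identify a homogeneous odds ratio. Existing estimators learn bridge functions of the measured covariates, which is impossible when each stratum supplies one small matched set and has its own distributions. We determine how large the matched sets must be. For a confounder with $k$ levels, sets of $m_1$ cases and $m_0$ controls identify the odds ratio if and only if $\max(1,\lfloor m_0/2\rfloor)+\max(1,\lfloor m_1/2\rfloor)>k$. Below this threshold, a single law of the data is compatible with every odds ratio. For a binary confounder, 1:4 matching therefore suffices and 3:3 matching does not. For nondifferential proxies the exact threshold is $m_0+m_1\ge 2k$. We propose closed-form estimators that generalize the Mantel–Haenszel estimator and fit no nuisance model. With $L$ sets, $m_0\ge\max(2k,m_1)$ and proxies of strength $\varepsilon$, one of them attains the minimax rate, which is $\{Lm_1\varepsilon^2\min(1,m_0\varepsilon^2)\}^{-1/2}$.

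*Some key words:* incidental parameter; matched case-control study; minimax rate; negative control; proximal causal inference.

## 1. Introduction

Matching and negative controls address different kinds of confounding. Matching on family, neighbourhood, or clinic and week removes whatever the members of a set share. It leaves confounding by individual traits such as frailty. Proximal causal inference adjusts for such traits through a pair of proxies (Kuroki & Pearl, 2014; Miao et al., 2018; Shi et al., 2020; Cui et al., 2024).

Li et al. (2022a) developed the proximal approach for studies in which selection depends on both the outcome and the latent confounder. They identified a conditional odds ratio through a treatment bridge function. Li et al. (2022b) added an outcome bridge function and obtained a doubly robust estimator. These methods, like their regression and kernel counterparts (Liu et al., 2024; Ghassami et al., 2022), estimate nuisance functions of the measured covariates. That requires large strata, a parametric model, or smoothness. A finely matched study may offer none of these, and its bridge functions are then incidental parameters (Neyman & Scott, 1948).

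Without latent confounding the remedy is classical. The estimator of Mantel & Haenszel (1959) is consistent even for matched pairs (Breslow, 1981). Near the null, $m$ controls per case have efficiency $m/(m+1)$ relative to infinitely many (Ury, 1975), so investigators seldom recruit more than four. To our knowledge, it has not been asked whether a proximal Mantel–Haenszel estimator exists, or how many controls it needs.

In this paper, we answer both questions for a categorical confounder. We construct the estimators, characterize all designs that identify the odds ratio, and find the minimax rate. The resulting design advice differs from the classical advice. With a binary confounder and one case per set, four controls is the smallest number that guarantees identification. With weak proxies, the worst-case information continues to grow linearly in the number of controls well beyond four.

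Several ingredients have precedents. Estimating equations free of incidental parameters are the subject of functional differencing (Bonhomme, 2012). Convex geometry has been used to study identification in panel models by Johnson (2004), Chamberlain (2010) and Dobronyi et al. (2021), and Theorem 3 adapts the argument of the first two. Multiplying two independent sample determinants to cancel an unknown sign is the device of Kong (2020) in peer prediction. In that field, Aznag et al. (2026) and Kong (2026) bound the number of samples needed to estimate a dependence measure without bias. Like the former, we use the fact that a nonnegative polynomial has no simple interior zero. The loss of information caused by a random sign is familiar from finite mixtures (Chen, 1995). All proofs are in the Supplementary Material.

## 2. Identification and estimation from matched sets

### 2.1. Notation and setup

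Let $A$ be a binary treatment, $Y$ a binary outcome, $S$ the selection indicator, $X$ the matching stratum and $U$ a latent confounder. Let $Z$ and $W$ be the treatment and outcome proxies. The following model and two assumptions are those of Li et al. (2022b).

**Model 1 (Homogeneous odds ratio).** For an unrestricted function $\eta$,
$$\operatorname{logit}P(Y=1\mid A,U,X)=\beta_0A+\eta(U,X).$$

**Assumption 1 (Selection).** The ratio $P(S=1\mid Y=1,A,U,X)/P(S=1\mid Y=0,A,U,X)$ is positive and does not depend on $A$.

**Assumption 2 (Proxies).** $W\perp\!\!\!\perp A\mid U,X,Y,S$ and $Z\perp\!\!\!\perp(Y,W,S)\mid A,U,X$.

Under consistency, latent ignorability and positivity, $\psi_0=e^{\beta_0}$ is a conditional causal odds ratio.

Fix a stratum, and condition throughout on $X$ and $S=1$. Let $b_u(a,z)$ be the law of $(A,Z)$ among controls with $U=u$. Let $g_{yu}(w)$ be the law of $W$ given $Y=y$ and $U=u$. By Assumption 1, selection preserves the odds ratio. By Assumption 2, the law of $(A,Z)$ among cases with $U=u$ is then proportional to $\psi_0^ab_u(a,z)$, and $W$ is independent of $(A,Z)$ given $(U,Y)$. Hence the law of $O=(A,Z,W)$ given $Y=y$ is
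$$
C_y(a,z,w)=\sum_{u}\pi_{yu}\,\psi_0^{ay}\,b_u(a,z)\,g_{yu}(w),\tag{1}
$$
where $\pi_{yu}=P(U=u\mid Y=y)/\sum_{a,z}\psi_0^{ay}b_u(a,z)$.

Conversely, every pair of laws of the form (1) with positive factors arises under the model. Take $P(Y=1)=1/2$, read the summand as the law of $(U,A,Z,W)$ given $Y=y$, and let $S$ be independent of everything else.

Write $B_a$ for the matrix with columns $b_u(a,\cdot)$ and $G_y$ for the matrix with columns $g_{yu}$.

**Assumption 3 (Completeness).** The variables $U$, $Z$ and $W$ take values in $\{1,\dots,k\}$. In every stratum, all factors in (1) are positive and $B_0,B_1,G_0,G_1$ are invertible.

This is the categorical form of the completeness conditions of Li et al. (2022b), imposed on cases as well as controls. Section 4 allows proxies with more levels. Some results also use the following restriction.

**Assumption 4 (Nondifferential proxies).** In every stratum, $b_u(a,z)=e_u(a)f_u(z)$ and $g_{0u}=g_{1u}$ for all $u$.

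An $m_1{:}m_0$ *matched set* consists of $m_1\ge1$ draws from $C_1$ and $m_0\ge1$ draws from $C_0$, all independent given the stratum. The study contains $L$ independent sets, one per stratum. Only $\beta_0$ is shared between strata, and $X$ serves only as a label.

A *population* is a distribution over strata with a common $\beta_0$. A design *identifies* $\beta_0$ if any two populations giving the same law of a matched set have the same $\beta_0$.

### 2.2. Proximal identification within a large stratum

Define
$$
K(z,w)=C_0(0,z,w),\qquad s(z)=\sum_wC_1(0,z,w),\qquad t(w)=\sum_zC_0(1,z,w).
$$
Let $p=P(A=1\mid Y=1)$ and $\kappa=\det K$. By (1), $K=B_0\operatorname{diag}(\pi_0)G_0^{\mathsf T}$, so $\kappa\ne0$, and
$$
\psi_0=\frac{p}{t^{\mathsf T}K^{-1}s}.\tag{2}
$$
Here $K^{-1}s$ is proportional to the outcome bridge function of Li et al. (2022b) at $A=0$. Thus (2) is a within-stratum form of their identification result.

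Formula (2) cannot be applied set by set, because the empirical version of $K$ is often singular and never converges. Multiplying through by $\kappa$ removes the inverse, but strata with opposite signs of $\kappa$ may then cancel. We call $|\kappa|$ the *strength* of the proxies and the sign of $\kappa$ their *orientation*. For $k=2$, the orientation is the direction of association between $Z$ and $W$ among untreated controls.

### 2.3. Mantel–Haenszel closed-form expressions for $\beta_0$

Let $\operatorname{sgn}(z_1,\dots,z_k)$ be the sign of the permutation $(z_1,\dots,z_k)$, or zero if a level is repeated. For any $k$ subjects, put
$$
d_a(O_1,\dots,O_k)=\operatorname{sgn}(Z_1,\dots,Z_k)\operatorname{sgn}(W_1,\dots,W_k)\prod_{i=1}^kI(A_i=a).
$$
Let subject $0$ be a case and subjects $1,2,\dots$ be its controls. Write $O_j^*=(A_0,Z_0,W_j)$. We define three pairs of statistics, using $k$, $2k-1$ and $2k$ controls respectively:
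$$
\begin{aligned}
R^{\rm I}&=A_0\,d_0(O_1,\dots,O_k),\\
D^{\rm I}&=\textstyle\sum_{j=1}^kA_j\,d_0(O_1,\dots,O_{j-1},O_j^*,O_{j+1},\dots,O_k),\\[4pt]
R^{\rm II}&=d_1(O_0,\dots,O_{k-1})\,d_0(O_k,\dots,O_{2k-1}),\\
D^{\rm II}&=d_0(O_0,\dots,O_{k-1})\,d_1(O_k,\dots,O_{2k-1}),\\[4pt]
R^{\rm III}&=R^{\rm I}\,d_0(O_{k+1},\dots,O_{2k}),\\
D^{\rm III}&=D^{\rm I}\,d_0(O_{k+1},\dots,O_{2k}).
\end{aligned}
$$
For $k=1$, pairs I and II are the indicators of the two kinds of discordant pair.

**Theorem 1 (Closed-form expressions).** *Under Model 1 and Assumptions 1–3, each pair satisfies*
$$E(R\mid X)=\psi_0E(D\mid X).\tag{3}$$
*Hence $\beta_0=\log\{E(R)/E(D)\}$ whenever $E(R)\neq0$. Moreover,*
$$E(R^{\rm I}\mid X)=k!\,p\kappa,\qquad E(R^{\rm III}\mid X)=(k!)^2p\kappa^2>0,$$
*and $E(R^{\rm II}\mid X)>0$ if Assumption 4 also holds.*

Pair III always identifies $\beta_0$. Pair II does so for nondifferential proxies, and pair I does so when all strata have the same orientation.

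The identity for pair I rests on the pigeonhole principle. Among $k+1$ subjects, two share a level of $U$. A suitable determinant then has mean zero, whichever two they are.

### 2.4. The designs that identify $\beta_0$

Let $\rho(m)=\max(1,\lfloor m/2\rfloor)$. Our main result covers every design and every way of using the data.

**Theorem 2 (Exact design thresholds).**

*(a) Under Model 1 and Assumptions 1–3, the $m_1{:}m_0$ design identifies $\beta_0$ if and only if*
$$\rho(m_0)+\rho(m_1)\ge k+1.\tag{4}$$

*(b) If Assumption 4 is added, it identifies $\beta_0$ if and only if*
$$m_0+m_1\ge2k.\tag{5}$$

*(c) In either model, if the condition fails, there is a single law $\nu$ of a matched set with the following property. For every real $\beta$, some population with finitely many types of stratum satisfies all the assumptions, has $\beta_0=\beta$, and generates $\nu$.*

Below the threshold, no estimator is consistent for every fixed sequence of strata. Such an estimator would also be consistent for randomly drawn strata, and under $\nu$ it would converge to every real number.

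**Example 1.** For $k=2$, condition (4) says that a set contains at least four controls or at least four cases. For $k=3$, the minimal designs are 1:6, 4:4 and 6:1. The 3:5 design fails although its sets are larger than those of the 1:6 design.

Theorem 2 concerns all populations at once. Particular populations can need fewer subjects, since pair I uses only $k+1$ whenever $E(p\kappa)\ne0$. The next result shows that knowledge of orientation or strength cannot reduce this number further. Let $\theta$ collect the laws of $U$ given $Y$, the $b_u$ and the $g_{yu}$ of a stratum.

**Theorem 3 (Sets with at most $k$ subjects).** *Let $m_0+m_1\le k$. In either model of Theorem 2, consider a population in which $\theta$ has a density on its parameter space. Let $\Theta_0$ be any set of admissible values of $\theta$ with probability one. Then, for every $\beta$ near $\beta_0$, the same law of a matched set is generated by a population with log odds ratio $\beta$ and with $\theta\in\Theta_0$.*

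In particular, matched pairs are inadequate for every $k\ge2$.

### 2.5. Estimation and large sample inference

We now treat the $L$ strata as fixed. For one of the three pairs, let $\bar R_l$ and $\bar D_l$ be the averages of $R$ and $D$ over all choices of a case and an ordered list of distinct controls in set $l$. The *proximal Mantel–Haenszel estimator* is
$$
\hat\beta=\log\Big(\sum_l\bar R_l\Big/\sum_l\bar D_l\Big),
$$
set to zero if undefined.

For pair I, lists with a repeated control contribute zero. Expanding the determinants therefore gives
$$
\hat\beta^{\rm I}=\log\frac{\sum_l\hat p_l\det\hat K_l}{\sum_l\hat t_l^{\mathsf T}\operatorname{adj}(\hat K_l)\hat s_l},
$$
where hats denote empirical proportions and $\operatorname{adj}$ is the adjugate. For $k=1$ this is the Mantel–Haenszel estimator.

Put $T_l(\beta)=\bar R_l-e^\beta\bar D_l$.

**Theorem 4 (Large sample inference).** *Under Model 1 and Assumptions 1–3, fix the design and suppose that $\sum_l\operatorname{var}T_l(\beta_0)\to\infty$. Then*
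$$
\Big\{\beta:\ \Big|\sum_lT_l(\beta)\Big|\le z_{1-\alpha/2}\Big(\sum_lT_l(\beta)^2\Big)^{1/2}\Big\}
$$
*has asymptotic coverage $1-\alpha$. If also $L^{-1/2}|\sum_lE\bar D_l|\to\infty$, then $\hat\beta$ is consistent and asymptotically normal, with standard error $\{\sum_lT_l(\hat\beta)^2\}^{1/2}/|\sum_l\bar R_l|$.*

This Fieller-type set remains valid when the proxies are weak or their orientations cancel, although it may then be unbounded.

We next let the design and the strength vary with $L$. Let $\mathcal P(\varepsilon)$ be the class of sequences of $L$ strata satisfying Model 1 and Assumptions 1–3, with $|\beta_0|\le1$ and with $p\ge1/4$ and $|\kappa|\ge\varepsilon$ in every stratum. Let $\mathcal P^+(\varepsilon)$ be the subclass in which $\kappa\ge\varepsilon$.

**Theorem 5 (Minimax rate).** *Let $k\ge2$. There are positive constants $c,C,\varepsilon_k$, depending only on $k$, such that the following hold for $0<\varepsilon\le\varepsilon_k$.*

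*(a) Suppose $m_0\ge\max(2k,m_1)$ and $N=Lm_1\varepsilon^2\min(1,m_0\varepsilon^2)\ge1$. Then*
$$
\sup_{\mathcal P(\varepsilon)}P(|\hat\beta^{\rm III}-\beta_0|>x)\le\frac{C}{Nx^2}\qquad(0<x\le1),
$$
*and every estimator $\tilde\beta$ satisfies*
$$
\sup_{\mathcal P(\varepsilon)}P(|\tilde\beta-\beta_0|>cN^{-1/2})\ge\frac14.
$$

*(b) Suppose $m_0\ge\max(k,m_1)$ and $N=Lm_1\varepsilon^2\ge1$. Then both bounds hold over $\mathcal P^+(\varepsilon)$, with $\hat\beta^{\rm I}$ in place of $\hat\beta^{\rm III}$.*

The theorem covers both many small strata and a few large ones. An unknown orientation multiplies the effective sample size by $\min(1,m_0\varepsilon^2)$. Additional controls therefore bring proportional gains until there are about $\varepsilon^{-2}$ of them. Beyond that point, knowing the orientation does not improve the rate.

## 3. Numerical illustration

The following values are calculated from the model, not simulated. Take $k=2$ and $\beta_0=0$. Let $P(U=2)$ be $0.5$ among controls and $0.9$ among cases. Let the treatment probabilities in the two classes be $1/4$ and $3/4$, and let each proxy independently equal $U$ with probability $0.9$.

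In Scenario 1, all strata follow this law. In Scenario 2, the labels of $Z$ are reversed in half of the strata.

*Table 1. Probability limits and asymptotic variances of estimators of $\beta_0=0$.*

| Estimator | Design | Limit, Scenario 1 | Limit, Scenario 2 | $L\times$ variance when consistent |
|---|---|---|---|---|
| Mantel–Haenszel | any | 0.85 | 0.85 | – |
| $\hat\beta^{\rm I}$ | 1:2 | 0 | none | 57 |
| $\hat\beta^{\rm II}$ | 1:3 | 0 | 0 | 239 |
| $\hat\beta^{\rm III}$ | 1:4 | 0 | 0 | 498 |

The classical estimator reports an odds ratio of $7/3$ when there is no effect. Protection against an unknown orientation is costly in small sets, so pair I is preferable here when a common orientation is credible.

## 4. Extensions

Theorem 2 also holds for finite proxies with more than $k$ levels, with invertibility replaced by full column rank. The proof of necessity is unchanged. For sufficiency, sum each construction over all choices of the proxy levels it uses, taking the same levels in both factors of a product. Every term has nonnegative mean, and the rank condition makes at least one positive where required.

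Pairs I and III tolerate some mismatching. Their proof shows that (3) holds whenever the members of a set share $b_1,\dots,b_k$, even if their class probabilities and laws of $W$ differ.

An unmatched sample with categorical $X$ is a collection of matched sets, conditionally on the strata and outcomes. Identity (3) therefore also supplies estimating equations for the categorical example of Li et al. (2022b) when the number of strata grows in proportion to the sample size.

We have taken $k$ as known. Strata with fewer latent classes contribute mean zero to both sums, while strata with more can cause bias. Theorem 5 establishes optimality up to constants, and we make no claim of semiparametric efficiency.

---

# Supplementary Material

## S1. Proofs of theorems

### S1.1. Proof of Theorem 1

All expectations are conditional on the stratum.

**Lemma S1.** *Let $\Delta_{aj}$ be the mean of $d_a$ evaluated at $j$ cases and $k-j$ controls. Then $\Delta_{aj}=\psi_0^{aj}\det(B_a)\,c_j$, where $c_j$ does not depend on $a$, and $\Delta_{00}=k!\kappa$. Under Assumption 4, $\Delta_{1j}\Delta_{0i}>0$ for all $0\le i,j\le k$.*

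*Proof.* Let $y_1,\dots,y_k$ be the outcomes of the subjects. By (1) and the definition of a determinant,
$$
\Delta_{aj}=\psi_0^{aj}\sum_{u_1,\dots,u_k}\Big(\prod_i\pi_{y_iu_i}\Big)\det[b_{u_1}(a,\cdot),\dots,b_{u_k}(a,\cdot)]\,\det[g_{y_1u_1},\dots,g_{y_ku_k}].
$$
The first determinant equals $\operatorname{sgn}(u_1,\dots,u_k)\det B_a$, which gives the factorization.

If $j=0$ or Assumption 4 holds, the second determinant equals $\operatorname{sgn}(u_1,\dots,u_k)\det G_0$. Thus $c_0=k!\det(G_0)\prod_u\pi_{0u}$, so $\Delta_{00}=k!\kappa$. Under Assumption 4, every $c_j$ is a positive multiple of $\det G_0$. Also, $\det B_0$ and $\det B_1$ are then positive multiples of $\det[f_1,\dots,f_k]$. ∎

The lemma gives
$$\Delta_{1j}\Delta_{0i}=\psi_0^{j-i}\Delta_{0j}\Delta_{1i}.\tag{S1}$$
Taking $j=1$ and $i=0$ proves the claims for pair II.

For pair I, let $\delta_z$ be the $z$th unit vector in $\mathbb R^k$, and put
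$$v_0=\big(A_0/\psi_0,\ (1-A_0)\delta_{Z_0}\big),\qquad v_i=\big(A_i,\ (1-A_i)\delta_{Z_i}\big)\quad(1\le i\le k).$$
Expansion along the first row gives
$$
R^{\rm I}/\psi_0-D^{\rm I}=\det[v_0,\dots,v_k]\operatorname{sgn}(W_1,\dots,W_k).
$$
Given all $U_i$ and $W_i$, the columns are independent. The mean of $v_i$ is proportional to
$$\sum_{a,z}b_{U_i}(a,z)\big(a,(1-a)\delta_z\big).$$
This includes $i=0$, because the factor $1/\psi_0$ cancels the tilt in the law of a case. Two of $U_0,\dots,U_k$ coincide, so the determinant of the means is zero. This proves (3) for pair I, and independence gives $E(R^{\rm I})=p\Delta_{00}$.

Pair III multiplies pair I by an independent factor with mean $k!\kappa$, which proves the remaining claims. ∎

### S1.2. Proof of Theorem 2: sufficiency

*Part (b).* Discard subjects until exactly $2k$ remain, keeping at least one case and one control. Write the number of remaining cases as $i+j$, with $0\le i<j\le k$. Split the subjects into two blocks of size $k$, containing $i$ and $j$ cases.

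The population averages of $\Delta_{1j}\Delta_{0i}$ and $\Delta_{0j}\Delta_{1i}$ are then means of observable statistics. Both are positive by Lemma S1, so (S1) determines $\psi_0$.

*Part (a).* If $k=1$, use pair I. If $k\ge2$ and $m_1=1$, then (4) gives $m_0\ge2k$, and pair III applies. The case $m_0=1$ is symmetric: absorbing $\psi_0^a$ into $b_u$ exchanges the roles of cases and controls in (1) and replaces $\psi_0$ by $1/\psi_0$.

Now let $m_0,m_1\ge2$. By (4), there are integers $1\le r_y\le k$ with $2r_y\le m_y$ and $r_0+r_1=k+1$. View each $C_y$ as a matrix with rows $(a,z)$ and columns $w$. For $\tau>0$, let $M(\tau)$ consist of the first $r_0$ columns of $C_0$ and the first $r_1$ columns of $\tau^{-a}C_1(a,z,w)$. By (1),
$$
M(\tau)=\begin{pmatrix}B_0&0\\0&B_1\end{pmatrix}\begin{pmatrix}H_0&H_1\\H_0&(\psi_0/\tau)H_1\end{pmatrix},
$$
where $H_y$ consists of the first $r_y$ columns of $\operatorname{diag}(\pi_y)G_y^{\mathsf T}$ and has full column rank.

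If $\tau=\psi_0$, the rank of $M(\tau)$ is at most $k$. If $\tau\ne\psi_0$, a null vector $(x_0,x_1)$ satisfies $H_1x_1=0$ and then $H_0x_0=0$, so the rank is $k+1$. Hence the population average of $\det\{M(\tau)^{\mathsf T}M(\tau)\}$ is zero exactly when $\tau=\psi_0$.

This determinant is a polynomial of degree $2r_y\le m_y$ in $C_y$. Each of its monomials is, up to a known coefficient, the conditional probability of an event concerning one matched set. Its average is therefore determined by the law of a set. ∎

### S1.3. Proof of Theorem 2: necessity

It suffices to prove (c). Both conditions hold when $k=1$, so $k\ge2$.

Fix $\psi>0$, and consider (1) with $\psi$ in place of $\psi_0$ and no normalization of the factors. Let $\mathcal V_\psi$ be the set of pairs $(C_0,C_1)$ obtained from positive factors with $B_a$ and $G_y$ invertible. In the model of part (b), we impose Assumption 4 throughout. Dividing each $C_y$ by its total gives exactly the admissible strata.

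For $I,J\subseteq\{1,\dots,k\}$, let $\mathcal V_\psi(I,J)$ be the set of pairs obtained when $\pi_{0u}>0$ for $u\in I$, $\pi_{1u}>0$ for $u\in J$, and the other weights are zero. Here the remaining factors are positive, and invertibility is not required. Each such set lies in the closure of $\mathcal V_\psi$.

Let $\mathcal N$ be the union of $\mathcal V_\psi(I,J)$ over disjoint nonempty $I$ and $J$. This set does not depend on $\psi$, because $\psi^a$ can be absorbed into $b_u$ for any class that contains only cases.

**Lemma S2.** *Let $F(C_0,C_1)$ be a polynomial, homogeneous of degree $m_y$ in $C_y$. Suppose that $F$ is zero on $\mathcal N$, nonnegative on $\mathcal V_\psi$, and not identically zero on $\mathcal V_\psi$. Then (4) holds in the model of part (a), and (5) holds in the model of part (b).*

*Proof.* By continuity, $F\ge0$ on every $\mathcal V_\psi(I,J)$.

*Step 1: a minimal configuration uses every class.* Among pairs $(I,J)$ for which $F$ is not identically zero on $\mathcal V_\psi(I,J)$, minimize $|I|+|J|$. Subject to this, maximize $|I\cup J|$. Both sets are nonempty by homogeneity, and they intersect because $F$ vanishes on $\mathcal N$.

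Suppose some $v$ lies outside $I\cup J$, and take $u\in I\cap J$. Making class $v$ a copy of class $u$ shows that
$$\mathcal V_\psi(I,J)\subseteq\mathcal V_\psi\big(I,(J\setminus\{u\})\cup\{v\}\big).$$
This contradicts maximality. Hence $|I\cup J|=k$ and $|I|+|J|\ge k+1$.

Let $\tilde F$ be the restriction of $F$ to $\mathcal V_\psi(I,J)$, written as a nonzero polynomial in the factors of (1). By minimality, $\tilde F$ is divisible by $\pi_{0u}$ for each $u\in I$ and by $\pi_{1u}$ for each $u\in J$.

*Step 2: double factors.* Suppose $|I|\ge2$ and $u\in I$. Set $\pi_{0u}=0$ and fix positive values of the other variables. This gives a point $(C_0,C_1)\in\mathcal V_\psi(I\setminus\{u\},J)$, at which $F=0$.

Let the linear functional $\lambda$ be the derivative of $F$ with respect to its first argument at this point. The coefficient of $\pi_{0u}$ in $\tilde F$ is $\lambda(b_u\otimes g_{0u})$. It is nonnegative because $F\ge0$ for $\pi_{0u}>0$. We show that it is zero in two situations.

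(i) *Either model, with $u\notin J$.* The point $(C_0,C_1)$ does not involve $b_u$ or $g_{0u}$. Thus $\lambda$ is nonnegative on all positive arrays $e(a)f(z)g(w)$. By taking limits, every coefficient of $\lambda$ is nonnegative. Euler's identity gives $\lambda(C_0)=m_0F(C_0,C_1)=0$. Every entry of $C_0$ is positive, so $\lambda=0$.

(ii) *The model of part (a), with $u\in J$.* The point $(C_0,C_1)$ does not involve $g_{0u}$. Thus the linear map $g\mapsto\lambda(b_u\otimes g)$ has nonnegative coefficients.

Choose $v\in I\setminus\{u\}$ and replace $b_v$ by $b_v+hb_u$, for small $h>0$. If $v\in J$, also replace $\pi_{1u}g_{1u}$ by $\pi_{1u}g_{1u}-h\pi_{1v}g_{1v}$, which remains positive. The resulting pair is
$$(C_0+h\pi_{0v}\,b_u\otimes g_{0v},\ C_1).$$
It still lies in $\mathcal V_\psi(I\setminus\{u\},J)$, where $F$ vanishes. Hence $\lambda(b_u\otimes g_{0v})=0$. Since $g_{0v}$ is strictly positive, $\lambda(b_u\otimes g)=0$ for every $g$.

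In both situations the coefficient of $\pi_{0u}$ vanishes on an open set of values of the other variables. Therefore $\pi_{0u}^2$ divides $\tilde F$. The same statements hold with cases and controls exchanged.

*Step 3: degrees.* The polynomial $\tilde F$ has degree $m_y$ in the weights $\pi_{yu}$.

In the model of part (a), Step 2 gives $m_0\ge2|I|$ whenever $|I|\ge2$. Thus $|I|\le\rho(m_0)$, and likewise $|J|\le\rho(m_1)$. Together with Step 1, this gives (4).

In the model of part (b), the existence of $u\in I\setminus J$ forces $|I|\ge2$, so situation (i) applies to every such $u$. Therefore
$$m_0\ge2|I\setminus J|+|I\cap J|,\qquad m_1\ge2|J\setminus I|+|I\cap J|.$$
Adding gives $m_0+m_1\ge2|I\cup J|=2k$. ∎

We now construct $\nu$. Let $\mu(C_0,C_1)=C_0^{\otimes m_0}\otimes C_1^{\otimes m_1}$. For normalized pairs, this is the law of a matched set from one stratum. Choose finitely many normalized points of $\mathcal N$ whose images span the linear span of $\mu(\mathcal N)$. Let $\nu$ be the average of these images. It does not depend on $\psi$.

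Let $\mathcal H_\psi$ be the convex hull of the images of the normalized points of $\mathcal V_\psi$. It consists of the laws generated by admissible populations with finitely many types of stratum. Its closure contains $\nu$.

We use the following fact (Rockafellar, 1970, Theorems 6.3 and 11.6). If a point lies in the closure of a convex subset of $\mathbb R^n$ but not in its relative interior, some affine function vanishes at the point, is nonnegative on the set, and is not identically zero on the set.

Suppose $\nu\notin\mathcal H_\psi$, and let $\ell$ be such a function. All laws have total mass one, so we may take $\ell$ linear. Then $F=\ell\circ\mu$ is homogeneous of the required degrees. It is nonnegative on the closure of $\mathcal V_\psi$ and not identically zero on $\mathcal V_\psi$.

Since $\ell(\nu)=0$, $F$ vanishes at each chosen point. By the spanning property, it vanishes on $\mathcal N$. Lemma S2 then gives the design condition, a contradiction. Hence $\nu\in\mathcal H_\psi$ for every $\psi>0$. ∎

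### S1.4. Proof of Theorem 3

Let $\mathcal E$ be the affine space of arrays of total mass one that are symmetric within cases and within controls. Write $\mu(\theta,\beta)\in\mathcal E$ for the law of a set from one stratum, and let $\nu=E\mu(\theta,\beta_0)$.

We claim that $\nu$ is interior, in $\mathcal E$, to the convex hull of $\{\mu(\theta,\beta_0):\theta\in\Theta_0\}$. Otherwise there is a nonzero linear functional $\ell$, with the same symmetries, that is nonnegative on the hull and has $\ell(\nu)=0$. Then $\ell\{\mu(\theta,\beta_0)\}=0$ almost surely. This function is rational in $\theta$, and $\theta$ has a density, so it vanishes identically.

By homogeneity and continuity, $\ell\circ\mu$ vanishes on $\mathcal V_{\psi_0}(I,J)$ for disjoint sets with $|I|=m_0$ and $|J|=m_1$. Such sets exist because $m_0+m_1\le k$. Extracting the coefficient of $\prod_{I}\pi_{0u}\prod_{J}\pi_{1u}$ gives
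$$\ell(x_1\otimes\dots\otimes x_{m_0+m_1})=0$$
for arbitrary positive arrays $x_i$ of the form $e(a)f(z)g(w)$. These span all arrays, so $\ell=0$. This contradiction proves the claim.

Consequently, $\nu$ is interior to the convex hull of finitely many points $\mu(\theta_i,\beta_0)$ with $\theta_i\in\Theta_0$. By continuity, it lies in the convex hull of the points $\mu(\theta_i,\beta)$ for all $\beta$ near $\beta_0$. ∎

### S1.5. Proof of Theorem 4

The variables $T_l=T_l(\beta_0)$ are independent and uniformly bounded, and they have mean zero by Theorem 1. Put $V=\sum_l\operatorname{var}T_l$. Lindeberg's theorem gives $V^{-1/2}\sum_lT_l\to N(0,1)$. Also $\operatorname{var}(\sum_lT_l^2)=O(V)$, so $\sum_lT_l^2/V\to1$ in probability. This proves the coverage statement.

Put $Q=\sum_lE\bar D_l$ and assume $|Q|/L^{1/2}\to\infty$. By Chebyshev's inequality,
$$\sum_l\bar D_l=Q\{1+o_p(1)\},\qquad\sum_l\bar R_l=\psi_0Q\{1+o_p(1)\}.$$
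Hence $\hat\beta$ is consistent, and
$$\hat\beta-\beta_0=\{1+o_p(1)\}\sum_lT_l/(\psi_0Q).$$
Finally, the Euclidean distance between the vectors $\{T_l(\hat\beta)\}$ and $\{T_l\}$ is $O_p(V^{1/2}L^{1/2}/|Q|)=o_p(V^{1/2})$. This justifies the standard error. ∎

### S1.6. Proof of Theorem 5

Below, $C$ denotes a constant that depends only on $k$ and may change from line to line.

*Upper bounds.* Let $H$ be $R^{\rm III}$ or $D^{\rm III}$ in set $l$. It is a product of two bounded factors that use disjoint subjects. By Theorem 1, each factor has mean at most $C|\kappa_l|$ in absolute value.

The variance of $\bar H_l$ is the average covariance between two copies of $H$, evaluated at independently chosen lists of subjects. There are three possibilities.

- If the lists share no subject, the covariance is zero.
- If they share exactly one subject, each copy has a factor independent of the other three factors. The covariance is then at most $C\kappa_l^2$. Since $m_1\le m_0$, the proportion of such pairs of lists is at most $C/m_1$.
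- If they share two or more subjects, the covariance is at most $C$. The proportion of such pairs is at most $C/(m_0m_1)$.

Thus $\operatorname{var}\bar H_l\le C(\kappa_l^2+1/m_0)/m_1$. Also $E\bar H_l\ge\kappa_l^2/C$, because $p\ge1/4$ and $|\beta_0|\le1$. Since $\sum_l\kappa_l^2\ge L\varepsilon^2$,
$$
\frac{\operatorname{var}(\sum_l\bar H_l)}{(E\sum_l\bar H_l)^2}\le\frac{C}{Lm_1\varepsilon^2}+\frac{C}{Lm_0m_1\varepsilon^4}\le\frac CN.
$$
If both sums have relative error at most $x/4$, where $x\le1$, then $|\hat\beta-\beta_0|\le x$. Chebyshev's inequality gives the upper bound in (a).

For pair I on $\mathcal P^+(\varepsilon)$, we have $\operatorname{var}\bar H_l\le C/m_1$ and $E\bar H_l\ge\varepsilon/C$. The upper bound in (b) follows in the same way.

*Lower bounds: construction.* First let $k=2$, and code $U,Z,W$ as $\pm1$. For $\zeta=\pm1$ and $0<\omega\le1/2$, set $\pi_{0u}=1/2$, $b_u(a,z)=e_u(a)f_u(z)$, and
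$$
e_u(1)=1-e_u(0)=\frac12+\frac u4,\qquad f_u(z)=\frac{1+\zeta\omega uz}2,\qquad g_{0u}(w)=\frac12+\frac{uw}4.
$$
Then $\kappa=3\zeta\omega/128$. For small $\varepsilon$, choose $\omega$ so that $|\kappa|=2\varepsilon$.

Let $q(a,w)$ be the law of $(A,W)$ among controls. At log odds ratio $\beta$, define $h_u(w)=\pi_{1u}g_{1u}(w)$ as the solution of the nonsingular system
$$\sum_ue^{\beta a}e_u(a)h_u(w)=q(a,w)\qquad(a=0,1).$$
At $\beta=0$ the solution is $h_u=g_{0u}/2$. It is therefore smooth, positive and invertible as a matrix on an interval $0\le\beta\le\beta^*\le1$ that does not depend on $\omega$ or $\zeta$. These strata satisfy the assumptions, with $p=1/2$.

The law of the $(A_i,W_i)$ in a set depends on neither $\beta$ nor $\zeta$, so we condition on them. Given $\zeta$, the $Z_i$ are independent with means $\zeta\phi_i$, where
$$\phi_i=\omega E(U_i\mid A_i,W_i,Y_i).$$
We have $|\phi_i|\le\omega$. The derivative $\dot\phi_i$ with respect to $\beta$ is zero for controls and at most $C\omega$ in absolute value for cases.

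*Lower bounds: information.* Put $\gamma_i=\dot\phi_i/(1-\phi_i^2)$, so that $\|\gamma\|^2\le Cm_1\omega^2$. When $\zeta$ is known, the score of a set is $\sum_i\gamma_i(\zeta Z_i-\phi_i)$. Its Fisher information is at most $Cm_1\omega^2$. For part (b), we take $\zeta=1$ in every set.

For part (a), draw $\zeta$ uniformly and independently for each set. The preceding bound still holds, because hiding $\zeta$ cannot increase information. The score becomes
$$
\bar\zeta\sum_i\gamma_iZ_i-\sum_i\gamma_i\phi_i,\qquad
\bar\zeta=E(\zeta\mid Z)=\tanh\Big(\sum_i\alpha_iZ_i\Big),
$$
where $\alpha_i=\operatorname{artanh}\phi_i$.

Suppose $(m_0+m_1)\omega^2\le1$, so that $\|\phi\|\le1$. Given $\zeta$, a sum $\sum_ix_iZ_i$ has mean at most $\|x\|$ in absolute value, and its centred terms are independent and bounded by $2|x_i|$. Hence $E(\sum_ix_iZ_i)^4\le C\|x\|^4$. By $|\tanh r|\le|r|$ and the Cauchy–Schwarz inequality, the information is at most
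$$
E\Big\{\Big(\sum_i\alpha_iZ_i\Big)^2\Big(\sum_i\gamma_iZ_i\Big)^2\Big\}\le C\|\alpha\|^2\|\gamma\|^2\le Cm_0m_1\omega^4.
$$
Combining the two bounds gives information at most $Cm_1\varepsilon^2\min(1,m_0\varepsilon^2)$ per set. In both parts, the information in all $L$ sets is therefore at most $CN$, uniformly on $[0,\beta^*]$.

For $k>2$, add classes $3,\dots,k$, which share equally a total probability of $1/2$ among controls and have probability zero among cases. Give them treatment probability $1/2$, and let $Z=W=U$ on these new levels. Then $\kappa$ is a positive constant times $\zeta\omega$, and we again choose $\omega$ so that $|\kappa|=2\varepsilon$. Subjects in the new classes are recognized from $W$ and carry no information about $\beta$ or $\zeta$. The information bound is unchanged.

*Lower bounds: conclusion.* Let $p_\beta$ be the probability mass function of all the data, and put $\beta_1=3cN^{-1/2}$. For small $c$, we have $\beta_1\le\beta^*$, and integrating the derivative of $\sqrt{p_\beta}$ gives
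$$
\operatorname{TV}(p_0,p_{\beta_1})\le\|\sqrt{p_{\beta_1}}-\sqrt{p_0}\|_2\le\tfrac12\beta_1(CN)^{1/2}\le\tfrac14.
$$
When $k>2$, perturb the finitely many stratum laws, keeping their odds ratios, so that Assumption 3 holds. A small enough perturbation preserves the constraints on $p$ and $\kappa$ and keeps the total variation distance at most $1/2$.

The events $|\tilde\beta|\le cN^{-1/2}$ and $|\tilde\beta-\beta_1|\le cN^{-1/2}$ are disjoint. Hence one of the two error probabilities is at least $1/4$. In part (a) this probability is an average over sequences of orientations, so it is at least $1/4$ for some fixed sequence. ∎

## S2. Calculations for Section 3

In Scenario 1, $p=0.7$, $s=(0.09,0.21)$, $t=(0.15,0.35)$ and
$$K=\begin{pmatrix}0.305&0.045\\0.045&0.105\end{pmatrix},\qquad\kappa=0.03.$$
Put
$$x=K_{11}K_{22},\quad y=K_{12}K_{21},\quad x'=s_1t_1K_{22}+s_2t_2K_{11},\quad y'=s_1t_2K_{21}+s_2t_1K_{12}.$$
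By the proof of Theorem 4, $L$ times the asymptotic variance is $E(\bar R-\bar D)^2/(E\bar R)^2$. For pairs I, II and III, the means $E\bar R$ are $0.042$, $0.0036$ and $0.00252$.

Terms with different treatment patterns have disjoint supports. Enumerating the patterns gives the following values of $E(\bar R-\bar D)^2$:
$$
\begin{aligned}
\text{I:}\quad&2p(x+y)+2(x'+y')=0.10101,\\
\text{II:}\quad&\tfrac23(x+y)(0.07134+0.06486)\approx0.003092,\\
\text{III:}\quad&\tfrac83p(x^2+xy+y^2)+\tfrac23\{(2x+y)x'+(x+2y)y'\}\approx0.003161.
\end{aligned}
$$
Here $0.07134$ and $0.06486$ are the means of $d_1^2$ and $d_0^2$ for one case and one control.

Reversing the labels of $Z$ leaves pairs II and III unchanged and changes the sign of pair I. In Scenario 2, the two sums for pair I, divided by $L^{1/2}$, therefore have a centred, nondegenerate bivariate normal limit. Hence $\hat\beta^{\rm I}$ does not converge to a constant.
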